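# A Short Proof That Optimal Policies Identify a Causal Influence Diagram

Claude

*Autonomous unpublished manuscript*

## 1 IDENTIFICATION FROM AN OPTIMAL POLICY ORACLE

### 1.1 Setup and Assumptions

The aim of this note is to give a short proof that the optimal policies of an agent under distribution shifts determine the causal graph and the conditional probability tables (CPTs) of its environment. Richens and Everitt [9] proved this when the decision does not affect the environment. The extension to mediated tasks is Theorem 1 of the correctness proof for LearnCID [1]; see also Ceriscioli and Mohan [2]. We prove that theorem in full, without using any result of these works.

The proof in [1] shows that optimal decisions are generically unique and then locates the mixtures at which they change. It splits the chance nodes into three cases, two of which are referred to [9], and solves for each CPT using an expression in the CPTs downstream of it. We keep the experiments of [1, 9]: mix a shift with a hard intervention, fix the variables outside a directed path, collapse the first variable of the path to two values, and work backwards through the graph. The analysis is shortened in three ways.

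- An integral of the oracle's answers gives differences of expected utility directly, so no uniqueness lemma is needed.
- A collapsed variable behaves exactly like a mixture of two hard interventions, and the mixing weight is the CPT entry we want. No downstream expression has to be computed.
- One fixed mask serves for every node, so the three cases become one.

All chance and decision variables have finite ranges with at least two values. We write $Pa_X$ and $Ch_X$ for the parents and children of $X$, and $c_S$ for the restriction of a configuration $c$ to a set $S$ of variables.

**Definition 1 (Causal influence diagram [3, 9]).** A single-decision, single-utility *causal influence diagram* (CID) $M=(G,P)$ has a directed acyclic graph $G$ on a set $C$ of chance nodes, a decision node $D$, and a childless utility node $U$. Each $X\in C$ carries a CPT $P(x\mid pa_X)$, and $U$ is a real function of its parents.

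**Definition 2 (Local interventions and mixtures [9]).** A *local intervention* $\sigma$ applies to each $X\in C$ a map $f_X$ from the range of $X$ to itself. Under decision $d$, the chance variables then have the law

$$P_\sigma(c\mid do(d))=\prod_{X\in C}\ \sum_{x:\,f_X(x)=c_X}P(x\mid pa_X), \tag{1}$$

where $pa_X$ is read from $(c,d)$. The identity map leaves $X$ alone, and a constant map *fixes* it (a hard intervention). A *mixture* $\sum_j q_j\sigma_j$, with $q_j\ge0$ and $\sum_j q_j=1$, has the law $\sum_j q_jP_{\sigma_j}$.

**Definition 3 (Policy oracle [1, 9]).** An *optimal policy oracle* takes a mixture of local interventions and a set $Pa'_D\subseteq Pa_D$ of unmasked inputs. It returns a policy $\pi(d\mid pa'_D)$ of maximal expected utility under that mixture.

Masking belongs to the permitted shifts in both [1, Lemma 2] and [9, Section 2.3]. The oracle may randomize and may break ties arbitrarily.

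The assumptions are those of [1], with the same numbering.

**Assumption 1.** The variables, with their types and ranges, are known.

This is already implicit in being given the policies for all interventions.

**Assumption 2.** The CID is causally sufficient and faithful.

Sufficiency is expressed by (1). From faithfulness we use only that each CPT depends on every one of its parents. Indeed, if the CPT of $X$ ignored a parent $Y$, the adjacent nodes $X$ and $Y$ would be independent given $Pa_X\setminus\{Y\}$.

**Assumption 3.** There is a single decision node and a single utility node.

**Assumption 4.** The Markov blanket of $D$, its edges, and the CPTs of the chance children of $D$ are known.

In particular, we know $Pa_D$, $Ch_D$, and the parents of each child of $D$.

**Assumption 5.** Every chance node has a directed path to $U$.

**Assumption 6.** The utility function, including its list of arguments, is known.

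**Assumption 7.** An optimal policy oracle is available for all mixtures of local interventions.

**Assumption 8.** The graph contains the edge $D\to U$.

We can therefore write the utility as $U(d,r)$, where $r$ is a value of the first of the two disjoint sets

$$R:=Pa_U\setminus\{D\},\qquad O:=Pa_D\setminus Pa_U .$$

**Assumption 9.** No decision maximizes $U(\cdot,r)$ for every $r$.

As in [1, Lemma 1] and [9, Section 3], "almost all CIDs" refers to Lebesgue measure on the CPT parameters and utility values, for each fixed graph. Our requirement on the utility can be made explicit.

**Definition 4 (Separating utility).** The utility is *separating* if, whenever $d\ne d'$, the function $r\mapsto U(d,r)-U(d',r)$ is injective and never zero.

Almost every utility is separating, since the exceptions lie in finitely many hyperplanes.

### 1.2 Proof

Fix a separating utility. Each $r$ has a unique best decision, so by Assumption 9 there are values $r_0,r_1$ whose best decisions $d_0,d_1$ differ. Take the first such pair in some fixed order.

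Every query will leave exactly the inputs $O$ unmasked. If $O$ is empty, there is a single, empty observation $o$. For a mixture $\sigma$, put

$$w_\sigma(d,o):=\sum_{c:\,c_O=o}P_\sigma(c\mid do(d))\,U(d,c_R),\qquad \Delta_\sigma(o):=w_\sigma(d_1,o)-w_\sigma(d_0,o). \tag{2}$$

We call $\Delta_\sigma$, indexed by $o$, the *gap vector* of $\sigma$. Both $w_\sigma$ and $\Delta_\sigma$ are linear in $P_\sigma$. A policy $\pi$ has expected utility $\sum_{o,d}\pi(d\mid o)\,w_\sigma(d,o)$, so at each $o$ an optimal policy uses only maximizers of $w_\sigma(\cdot,o)$.

The first lemma rests on an elementary case of the envelope formula [5], familiar from Myerson's payment identity [6]. In a related spirit, Nayebi [7] recovers probabilities by averaging an agent's choices over threshold bets.

**Lemma 1.** *The utility and the oracle determine $\Delta_\sigma$ for every local intervention $\sigma$.*

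*Proof.* Fix $o$ and $i\in\{0,1\}$. Let $h$ fix all chance variables, with $O=o$ and $R=r_i$, so that $w_h(d,o)=U(d,r_i)$. The known quantity $\ell_i(d):=U(d_i,r_i)-U(d,r_i)$ is zero at $d_i$ and positive elsewhere.

For $s\ge0$, query the mixture $(\sigma+sh)/(1+s)$, and let $\hat d_i(s)$ be a decision that the returned policy uses at $o$. This decision maximizes $w_\sigma(d,o)+sU(d,r_i)$, and hence attains the maximum in

$$g(s):=\max_d\,\bigl[w_\sigma(d,o)-s\,\ell_i(d)\bigr].$$

As a maximum of finitely many lines, $g$ is continuous and piecewise linear. At any $s>0$ other than its finitely many corners, every line attaining the maximum is tangent to $g$, so $g'(s)=-\ell_i(\hat d_i(s))$. For large $s$ we have $g(s)=w_\sigma(d_i,o)$. Integrating gives

$$\int_0^\infty \ell_i(\hat d_i(s))\,ds=\max_d w_\sigma(d,o)-w_\sigma(d_i,o). \tag{3}$$

The left side involves only the utility and the oracle. Its value for $i=0$ minus its value for $i=1$ is $\Delta_\sigma(o)$. □

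A *probe* of a chance node $X$ consists of a set $S\subseteq C\setminus\{X\}$, a configuration $c$ of $C$, and two values $a\ne b$ of $X$. It defines three local interventions. All three leave $S$ alone and fix the nodes of $C\setminus(S\cup\{X\})$ according to $c$. The first fixes $X=a$, the second fixes $X=b$, and the third keeps the value $a$ of $X$ and sends every other value to $b$. Denote their gap vectors by $\Delta_a$, $\Delta_b$ and $\Delta_*$.

**Lemma 2.** *If $X\notin Ch_D$ and $S$ contains no parent of $X$, then*

$$\Delta_*-\Delta_b=P(a\mid c_{Pa_X})\,(\Delta_a-\Delta_b). \tag{4}$$

*Proof.* Put $p=P(a\mid c_{Pa_X})$. All parents of $X$ are fixed according to $c$. Under the third intervention, the factor of $X$ in (1) therefore gives mass $p$ to $a$ and mass $1-p$ to $b$, whatever the decision. Every other factor is the same for the three interventions. By linearity, $\Delta_*=p\Delta_a+(1-p)\Delta_b$. □

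It remains to choose $S$ so that $\Delta_a\neq\Delta_b$. A *route* from $X$ is a directed path of chance nodes $X=X_0\to\cdots\to X_k$, with $k\ge0$ and $X_k\in O\cup R$. Every chance node has a route: follow a path to $U$ (Assumption 5) and stop just before it first meets $D$ or $U$. A probe is *along* the route if $S=\{X_1,\dots,X_k\}$.

We use one standard fact: a real polynomial that is not identically zero vanishes only on a set of Lebesgue measure zero [8]. As in Meek's work on faithfulness [4], we apply it by exhibiting one convenient choice of parameters.

**Lemma 3.** *For almost all CPTs on $G$, every probe along a route has $\Delta_a\ne\Delta_b$.*

*Proof.* There are finitely many such probes, so consider one. By (1) and (2), the entries of $\Delta_a-\Delta_b$ are polynomials in the free CPT parameters. It suffices to find one choice of CPTs, faithful or not, for which this vector is nonzero.

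Put $a_0=a$ and $b_0=b$, and choose values $a_j\ne b_j$ of $X_j$ for $1\le j\le k$. Let $X_j$ equal $a_j$ when $X_{j-1}=a_{j-1}$ and $b_j$ otherwise, regardless of its other parents. Each of the first two interventions now produces a single configuration of $C$, whatever the decision. The two configurations differ at $X_k\in O\cup R$.

When the configuration is certainly $z$, the gap vector has exactly one nonzero entry. Its position is $z_O$, and its value $U(d_1,z_R)-U(d_0,z_R)$ determines $z_R$ because the utility is separating. Configurations that differ on $O\cup R$ thus have different gap vectors. □

**Theorem 1.** *For almost all CIDs $M=(G,P)$ satisfying Assumptions 1–9, the optimal policy oracle identifies $G$ and all the CPTs, and hence the joint distribution of the ancestors of $U$ under any decision or policy.*

*More precisely, the following holds for every separating utility and almost all CPTs. If $M'=(G',P')$ is any CID that satisfies the assumptions, agrees with $M$ on the data they declare known, and shares an optimal policy oracle with $M$, then $M'=M$.*

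*Proof.* Let $M$ satisfy the conclusion of Lemma 3. By Lemma 1, $M$ and $M'$ have the same gap vectors. Call a chance node *settled* if it has the same parents and CPT in both models. We show that all chance nodes are settled, in reverse topological order of $G$.

Children of $D$ are settled by Assumption 4. For any other chance node $X$, take a route $X\to X_1\to\cdots\to X_k$ in $G$. The nodes $X_1,\dots,X_k$ are already settled, so this path also lies in $G'$. By acyclicity, none of them is a parent of $X$ in either graph. Thus (4) holds in both models for every probe along the route. Since $\Delta_a\ne\Delta_b$,

$$P(a\mid c_{Pa_X})=P'(a\mid c_{Pa'_X})\qquad\text{for all }a\text{ and }c,$$

where $Pa'_X$ is the parent set in $G'$. By Assumption 2, the parents of $X$ in either model are exactly the coordinates of $c$ on which this common function depends. So $X$ is settled.

The parents of $D$ and $U$ are known, and therefore $M'=M$. Almost every utility is separating, so the first assertion follows by Fubini's theorem. □

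Theorem 1 of [1] also supplies a subset of each parent set, together with a list of the nodes for which that subset is complete. Such information can only remove candidates $M'$, so the theorem above includes that statement.

## 2 NON-IDENTIFIABILITY WITHOUT MASKING OR A GENERIC UTILITY

We took two conventions from [1, 9]: inputs may be masked, and "almost all" covers the utility as well as the CPTs. The following examples, which are not part of the proof, show that the theorem needs both.

**Proposition 2.** *The first assertion of Theorem 1 fails if masking is forbidden. With masking allowed, there is a fixed utility satisfying Assumption 9 for which no choice of CPTs is identifiable.*

*Proof.* For the first claim, take one chance node $X$, the edges $X\to D$, $X\to U$ and $D\to U$, and any utility satisfying Assumption 9. Choosing a maximizer of $U(\cdot,x)$ on seeing $x$ is optimal under every unmasked mixture, whatever the CPT of $X$.

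For the second, let $X$, $Y$ and $D$ be binary and parentless, and let $U(d,x,y)=\mathbf 1[d=x]+y$. Under every mixture, the optimal decisions depend only on the law of $X$. This law does not involve the CPT of $Y$. □

## 3 EXPLICIT RECONSTRUCTION IN MEDIATED TASKS

Like the proof in [1], the argument gives a procedure for recovering the model.

**Corollary 3.** *Under Assumptions 1–9, for a separating utility and CPTs satisfying the conclusion of Lemma 3, the following procedure returns $G$ and all the CPTs. Give each node of $O\cup R$ its route of length zero. While some node $X$ has a route and is unprocessed, process it as follows.*

1. *If $X\in Ch_D$, take its parents and CPT from Assumption 4.*
2. *Otherwise, for each $a$ and $c$, choose $b\neq a$ and probe $X$ along its route. Obtain the gap vectors from (3), and compute*
$$P(a\mid c_{Pa_X})=\frac{\Delta_*(o)-\Delta_b(o)}{\Delta_a(o)-\Delta_b(o)}$$
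*at any $o$ where the denominator is nonzero. The parents of $X$ are the coordinates of $c$ on which the result depends for some $a$.*
3. *Give each chance parent $Y$ of $X$ that has no route yet the route formed by prefixing $Y\to X$ to the route of $X$.*

*Proof.* Inductively, every assigned route is a path in $G$. By acyclicity it contains no parent of its first node, so Lemmas 1–3 and Assumption 2 justify step 2. The edges used in step 3 are then edges of $G$, which maintains the induction. On termination, the processed set contains $O\cup R$ and is closed under taking chance parents. Since every chance node has a route in $G$, this set is all of $C$. □
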